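# QUANTILE BOOSTING BEATS AVERAGING: MINIMAX EXPONENTS FOR POLYNOMIALLY ERGODIC SYSTEMS WITH ANALYTIC INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that quantiles can speed up the optimization of a plain steady-state mean by a power of the run length. Consider $n$ steps of a hidden Markov system with bounded output that is ergodic at rate $t^{-\kappa}$, $\kappa>1$. Its scalar parameter acts through an analytic input log-density with bounded second derivative. We slice batch means at their quantiles and use a different perturbation size in each slice. The resulting black-box gradient estimator has mean square error $n^{-\gamma}$ up to logarithms, where $\gamma=\min\{2\kappa/(2\kappa+1),(2\kappa-1)/(\kappa+1)\}$. Under a strong convexity condition, stochastic approximation finds the minimizer at the same rate. For nondegenerate input families this exponent is minimax optimal, even if the score function is observed. For these families, every gradient estimator that is additive in the outputs has worst-case exponent at most $1-1/(2\kappa)<\gamma$. So does every optimization method that sees only independent exact steady-state outputs.

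## 1 INTRODUCTION

Stochastic approximation (SA) minimizes a steady-state mean $J(\theta)=\mathbb E_\theta[Y]$ by following estimates of $J'(\theta)$, and its speed depends on how much of the system can be seen. In a *white-box model*, the state and the dynamics are accessible. Under suitable conditions, perturbation analysis, common random numbers or coupling then give a mean square error (MSE) close to $1/n$ from $n$ steps; see L'Ecuyer and Perron (1994) and Wang and Rhee (2026). In a *partial model*, the state is hidden but the random inputs and their density are known, so outputs can be weighted by the score function (SF); see Baxter and Bartlett (2001) and Glynn and Olvera-Cravioto (2019).

In a *black-box model*, only the outputs are seen, and one uses finite differences (FD). Central differences give an MSE of order $n^{-2/3}$ (Zazanis and Suri 1993). Higher-order schemes, which go back to Fabian (1967), give $n^{-1+1/s}$ for an objective with $s$ derivatives. This is optimal when the observations are independent noisy values of the objective (Polyak and Tsybakov 1990).

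Jiang, Heidergott, and Peng (2025) proposed to rebuild the FD and SF estimators from quantiles of the output, and called the result quantile-boosted SA. Quantiles have an evident role when the objective is a risk measure (Jiang, Heidergott, Hu, and Peng 2025; Cao et al. 2026). The proposal, however, concerns a plain expectation. This raises the question of whether quantiles can ever give a better rate than averaging does. For bounded outputs one might expect not, since the sample mean already estimates $J(\theta)$ at rate $1/n$.

In this paper, we show that they can, and we find the best possible exponent. We consider a scalar parameter, outputs in $[0,1]$, an analytic input density (Assumption 1), and ergodicity at rate $t^{-\kappa}$ with $\kappa>1$ (Assumption 2). Put

$$\gamma=\min\Big\{\frac{2\kappa}{2\kappa+1},\ \frac{2\kappa-1}{\kappa+1}\Big\},\qquad \gamma_0=\frac{2\kappa-1}{2\kappa}.$$

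Then $\gamma>\gamma_0$ for every $\kappa>1$, and the two branches of $\gamma$ meet at $\kappa=(1+\sqrt3)/2$. Table 1 summarizes the results. In the worst case, a quantile-boosted black-box method beats every additive estimator that has the score. Moreover, one correlated trajectory is more useful than the same number of independent exact samples.

*Table 1: Exponent of the minimax MSE, up to logarithms. Optimization needs a strong convexity condition (Assumption 3), and the lower bounds need a nondegenerate input family (Assumption 4).*

| Data | Methods | Target | Exponent | At $\kappa=3/2$ |
|---|---|---|---|---|
| One trajectory, outputs only | all | gradient or minimizer | $\gamma$ | $3/4$ |
| One trajectory, outputs and inputs | all | gradient or minimizer | $\gamma$ | $3/4$ |
| One trajectory, outputs and inputs | additive (FD, SF) | gradient | $\gamma_0$ | $2/3$ |
| Independent steady-state outputs | all | gradient or minimizer | $\gamma_0$ | $2/3$ |

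The mechanism is as follows. Episodes in which the system remembers $t$ inputs may fill a fraction $t^{-\kappa}$ of the time. They can add to $J$ a ripple of height $t^{-\kappa}$ and width $t^{-1/2}$. Hence $J$ has about $2\kappa$ derivatives, and $\gamma_0$ is the Polyak–Tsybakov exponent. Narrow ripples call for small perturbations, which amplify all of the noise. But a ripple of full height is carried by a few batches with extreme means, and these batches carry little of the variance. We therefore use small perturbations for the tails of the batch-mean distribution and larger ones for its center.

To our knowledge, neither the exponent $\gamma$ nor the gap between $\gamma$ and $\gamma_0$ has appeared before. Rhee and Glynn (2017) prove differentiability of stationary means without geometric ergodicity. Prokhorov et al. (2026) bound the complexity of gradient-free optimization under Markovian noise in terms of a finite mixing time. The link between a tail $t^{-\kappa}$ and smoothness $2\kappa$ is known for Bernoulli factories (Holtz et al. 2011), and linear estimators are known to lose in rate over some nonconvex classes (Cai and Low 2004).

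Our estimator combines three earlier ideas: differencing a distribution function between frozen quantiles (Jiang, Heidergott, and Peng 2025), clipping at the quantiles of a pilot sample (Lugosi and Mendelson 2021), and antithetic multilevel differences (Giles 2015). Section 2 develops the tools, Section 3 gives the algorithms, and Section 4 proves the lower bounds.

## 2 STEADY-STATE BATCH QUANTILES

### 2.1 Smoothness of Batch Statistics

Let $\Theta$ be a compact interval, let $r>0$, and put $\Theta^+=\Theta+[-r,r]$. At step $k$, a method selects $\vartheta_k\in\Theta^+$ using its past observations and a random seed $U$. The system draws an input $X_k$ with density $\varphi_{\vartheta_k}$ and an independent input $V_k$ with a fixed law. It then moves to

$$\xi_k=\Phi(\xi_{k-1},X_k,V_k),\qquad Y_k=h(\xi_k)\in[0,1].$$

The maps $\Phi$ and $h$ are unknown. The state lies in a standard Borel space and is never observed or reset. A black-box method sees only $Y_k$. A partial-model method also sees $X_k$ and knows $\varphi$. We write $P_\theta$ for the transition kernel at $\theta$, and $\|\cdot\|$ for total variation distance, taken as a supremum over events.

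**Assumption 1** We have $\varphi_\theta(x)=e^{\ell(\theta,x)}$, where $\ell(\cdot,x)$ extends holomorphically to a neighborhood of the rectangle $\Theta^++i[-r,r]$. On this rectangle, $|\partial_\theta^2\ell|\le A$ for all $x$.

**Assumption 2** There are $\kappa>1$, $K>0$ and a function $W\ge0$ such that each $P_\theta$, $\theta\in\Theta^+$, has a stationary law $\pi_\theta$ with

$$\|P_\theta^t(\xi,\cdot)-\pi_\theta\|\le W(\xi)\,t^{-\kappa}\quad(t\ge1),\qquad \int W\,d\pi_\theta\le K.$$

Moreover, $\mathbb E\,W(\xi_k)\le K$ for all $k\ge0$ under every method.

Assumption 1 holds for natural exponential families when $\Theta^+$ is interior to the parameter domain and $r$ is small. It also holds for the heavy-tailed density $a\theta(1+\theta x)^{-a-1}$ on $x>0$ when $\Theta^+\subset(0,\infty)$. A standard example of Assumption 2 is the waiting time in a single-server queue with these service times, with $a>\kappa+1$ and stability throughout $\Theta^+$. There one takes $W(\xi)$ proportional to $(1+\xi)^\kappa$. No continuity is required of $\Phi$, $h$ or the output distribution.

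The symbols $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to the stationary system. Positive constants $c$ and $C$ depend only on the quantities fixed in the assumptions. In Sections 2 and 3 they can be chosen uniformly for $\kappa$ in compact subsets of $(1,\infty)$.

For a large integer $N$ and $1\le t\le N$, put

$$p=\lceil\kappa\ln N\rceil,\qquad \Delta_t=\frac{r}{4p\sqrt t},\qquad \zeta_l=\frac{(2l-1)\pi}{2p},\qquad c_l=\frac{(-1)^{l+1}}{4p\sin^2(\zeta_l/2)}.$$

The interpolation formula of Riesz (1914) states that $f'(0)=\sum_{l=1}^{2p}c_lf(\zeta_l)$ for every trigonometric polynomial $f$ of degree at most $p$, and that $\sum_l|c_l|=p$. Hence the difference operator

$$\mathcal D_tf(\theta)=\frac1{\Delta_t}\sum_{l=1}^{2p}c_l\,f(\theta+\Delta_t\sin\zeta_l)\tag{1}$$

returns $f'(\theta)$ for every algebraic polynomial of degree at most $p$. Its weights have absolute sum $4p^2\sqrt t/r$.

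For a bounded measurable $g$ on $[0,1]^t$, let $R_g(\theta)=\mathbb E_\theta\, g(Y_1,\dots,Y_t)$.

**Lemma 1** Under Assumptions 1 and 2, $R_g$ is twice continuously differentiable on $\Theta$. For $\theta\in\Theta$ and $t\le N$,

$$|\mathcal D_tR_g(\theta)-R_g'(\theta)|\le Cp^2\|g\|_\infty\, t^{1/2-\kappa}.$$

Also, $|J'|$ and $|J''|$ are bounded on $\Theta$ by a constant $\Lambda=\Lambda(A,r,K,\kappa)$.

*Proof.* Take $\|g\|_\infty=1$. For $u\ge t$, let $f_u(\theta)$ be the mean of $g(Y_{u+1},\dots,Y_{u+t})$ when the system starts from $\xi_0$ and the parameter stays at $\theta$. Assumption 2 gives

$$|f_u-R_g|\le2Ku^{-\kappa}\quad\text{on }\Theta^+.\tag{2}$$

Since $\partial_\theta\ell$ is real on the real axis, Taylor's formula gives

$$|\varphi_{\theta+iy}(x)|\le e^{Ay^2/2}\varphi_\theta(x).\tag{3}$$

The function $\ell(\theta,x)+A\theta^2/2$ is convex in $\theta$. So all these densities are dominated by a multiple of the sum of the densities at the two ends of $\Theta^+$. Now $f_u$ is the integral of a function bounded by one against a product of $u+t$ densities. It therefore extends holomorphically, with $|f_u(\theta+iy)|\le e^{Auy^2}$.

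Fix $\theta\in\Theta$. Both $f_u$ and $f_{2u}$ are bounded by $C$ on the disc of radius $r/\sqrt u$ about $\theta$. By Cauchy's estimates, their Taylor polynomials of degree $d$ have error at most $C4^{-d}$ within distance $r/(4\sqrt u)$ of $\theta$.

Take $d=2+\lceil\kappa\ln u\rceil$. By (2), the Taylor polynomial of $f_{2u}-f_u$ is bounded by $Cu^{-\kappa}$ on the real interval of that radius. Markov's polynomial inequality states that $\|Q'\|_\infty\le d^2\|Q\|_\infty/\delta$ for a polynomial $Q$ of degree at most $d$ on an interval of radius $\delta$. Applying it once or twice gives

$$|f_{2u}^{(i)}(\theta)-f_u^{(i)}(\theta)|\le Cu^{i/2-\kappa}\ln^{2i}(2u),\qquad i=1,2.$$

As $\kappa>1$, these bounds are summable over $u=t,2t,4t,\dots$. Hence $R_g$ is twice continuously differentiable, and $|R_g'-f_t'|\le Cp^2t^{1/2-\kappa}$. The case $t=1$, with Cauchy's estimates for $f_1$, gives $\Lambda$.

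Finally, (2) and the Taylor polynomial of $f_t$ of degree $p$ give

$$|\mathcal D_tR_g-f_t'|\le|\mathcal D_t(R_g-f_t)|+|\mathcal D_tf_t-f_t'|\le Cp^2\sqrt t\,(t^{-\kappa}+4^{-p}).$$

Since $4^{-p}\le t^{-\kappa}$, the claim follows. □

The next lemma shows that an event that is rare at $\theta$ stays rare at the perturbed parameters.

**Lemma 2** Let Assumptions 1 and 2 hold, and let $E$ be an event determined by $Y_1,\dots,Y_t$, with $t\le N$. If $\theta\in\Theta$ and $|\delta|\le\Delta_t$, then $\mathbb P_{\theta+\delta}(E)\le C(\mathbb P_\theta(E)+t^{-\kappa})$.

*Proof.* Let $Q_\theta$ be the law of $\xi_0$ and the inputs of the first $2t$ steps at the constant parameter $\theta$. Taylor's formula gives

$$p\,\ell(\theta+\delta,x)-(p-1)\ell(\theta,x)\le\ell(\theta+p\delta,x)+Ap^2\delta^2.$$

Hence $\int(dQ_{\theta+\delta}/dQ_\theta)^p\,dQ_\theta\le e^{2tAp^2\delta^2}\le C$. Let $E'$ be $E$ shifted forward by $t$ steps. By Hölder's inequality,

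$$Q_{\theta+\delta}(E')\le C\,Q_\theta(E')^{1-1/p}\le Ce\,\big(Q_\theta(E')+e^{-p}\big).$$

Now use $e^{-p}\le t^{-\kappa}$, and apply (2) at both parameters. □

### 2.2 Quantiles of Batch Means

Let $B_t$ be the mean of a batch of $t$ consecutive outputs. Part (b) below is a Fuk–Nagaev inequality of a known type (Rio 2017). We include the short proof.

**Lemma 3** Let Assumption 2 hold, and consider the stationary system at $\theta\in\Theta^+$.

(a) The average of $g$ over $M$ consecutive batches of length $t$ has variance at most $CM^{-1}(\mathbb E_\theta g^2+\|g\|_\infty^2t^{-\kappa})$.

(b) There is a constant $C_1$ such that, for $t\le N$ and $\delta\ge C_1p/\sqrt t$,

$$\mathbb P_\theta(|B_t-J(\theta)|>\delta)\le Ct^{-\kappa}(p/\delta)^{\kappa+1}.$$

*Proof.* (a) The covariances at lags 0 and 1 are at most $\mathbb E_\theta g^2$. At lag $i\ge2$, condition on the state at the end of the earlier batch. This bounds the covariance by $2K\|g\|_\infty^2((i-1)t)^{-\kappa}$, which is summable in $i$.

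(b) We may assume $\delta<1$ and $C_1\ge8$. Put $s=t\delta$, and cut the batch into blocks of length $u=\lfloor s/(8p)\rfloor\ge s/(16p)$, the last possibly shorter. By the Markov property and induction, the joint law of the odd blocks is within $2(t/u)Ku^{-\kappa}$ of the product of its marginals.

Under the product law, the centered block sums are bounded by $u$. Their total variance is at most $Ct$, by (a) with batches of length one. By Bernstein's inequality, their sum exceeds $s/2$ in absolute value with probability at most

$$2\exp\Big(-\frac{s^2/8}{Ct+us/6}\Big)\le2e^{-p}\le2t^{-\kappa},$$

provided $C_1$ is large. The same holds for the even blocks. Adding the four terms proves (b). □

We now let the batch length grow while the quantile level moves into the tails. Put $\tau=N^{1/(\kappa+1)}$ and

$$t_j=2^j\lceil N^{1/(2\kappa+1)}\rceil,\qquad \alpha_j=2^{-2-(2\kappa+1)j},\qquad M_j=\lfloor N/t_j\rfloor,\qquad 0\le j\le m,$$

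where $m$ is the first index with $t_m\ge\tau$. We take $N$ so large that $t_0<\tau\le N/2$. Then $t_j\le2\tau$ and $m\le Cp$, and

$$cNt_j^{-2\kappa-1}\le\alpha_j\le CNt_j^{-2\kappa-1},\qquad t_j^{-\kappa}\le C\alpha_j.\tag{4}$$

Take $N$ consecutive outputs at $\theta$, called the *pilot*. For $j<m$, form its $M_j$ batch means of length $t_j$. Let $\underline q_j$ and $\overline q_j$ be the $\lceil\alpha_jM_j\rceil$-th smallest and largest of them. Set $\underline q_m=0$ and $\overline q_m=1$. The spread of these quantiles and the probability that they leave uncovered are

$$d_j=\max\{|\underline q_j-J(\theta)|,\,|\overline q_j-J(\theta)|\},\qquad \eta_j=\mathbb P_\theta\big(B_{t_j}\notin[\underline q_j,\overline q_j]\big).$$

In $\eta_j$, the batch is a fresh one and the quantiles are held fixed.

**Lemma 4** Under Assumption 2, a stationary pilot satisfies, for $0\le j\le m$,

$$\mathbb E\,d_j^2\le Cp^2\Big(\frac1{t_j}+\frac{t_j^2}{\tau^2}\Big),\qquad \mathbb E(\eta_j-4\alpha_j)^+\le Cp\,\frac{t_j}N.$$

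*Proof.* For $j=m$, use $d_m\le1$ and $\eta_m=0$. Let $j<m$ and drop the index. By Lemma 3(a) and (4), a set of probability $x$ has a frequency among the pilot batch means whose variance is at most $C(x+\alpha)/M$.

Put $\delta=C_2p(t^{-1/2}+t/\tau)$. For large $C_2$, Lemma 3(b) and (4) give $\mathbb P_\theta(|B_t-J(\theta)|>\delta)\le\alpha/2$. If $d>\delta$, this event has frequency at least $\alpha$ in the pilot. By Chebyshev's inequality,

$$\mathbb P(d>\delta)\le\frac C{M\alpha}\le C(t/\tau)^{2\kappa+2}\le C(t/\tau)^2.$$

Since $d\le1$, the first bound follows.

Next let $\overline\eta=\mathbb P_\theta(B_t>\overline q)$. For $2\alpha\le x<1$, put $y=\inf\{y':\mathbb P_\theta(B_t>y')\le x\}$ and $x'=\mathbb P_\theta(B_t\ge y)$, so that $x'\ge x$. If $\overline\eta>x$, then $\overline q<y$. In that case $[y,\infty)$ has frequency less than $\alpha\le x'/2$ in the pilot. Chebyshev's inequality gives $\mathbb P(\overline\eta>x)\le C/(Mx)$, and integration yields

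$$\mathbb E(\overline\eta-2\alpha)^+\le C\ln(1/\alpha)/M\le Cpt/N.$$

The lower tail is symmetric. □

## 3 OPTIMIZATION ALGORITHMS

### 3.1 Black-Box Gradient Estimator

Let $\Pi_j$ be the projection onto $[\underline q_j,\overline q_j]$. For a batch of length $t_j$ with mean $B$ and half-batch means $B'$ and $B''$, define the *slices*

$$g_0=\Pi_0(B),\qquad g_j=\Pi_j(B)-\tfrac12\big(\Pi_{j-1}(B')+\Pi_{j-1}(B'')\big),\quad1\le j\le m.$$

The stationary means of the slices telescope, and $\Pi_m$ is the identity on $[0,1]$. Hence, whatever the pilot,

$$J(\theta')=\sum_{j=0}^mR_{g_j}(\theta')\qquad\text{for all }\theta'\in\Theta^+.\tag{5}$$

Clipping therefore causes no bias. It only decides which part of $J$ is differenced with which perturbation size. Note also that

$$\mathbb E_{\theta'}\Pi_j(B)=\overline q_j-\int_{\underline q_j}^{\overline q_j}\mathbb P_{\theta'}(B\le y)\,dy.$$

So we are differencing a distribution function between frozen quantiles, as in equations (11) and (12) of Jiang, Heidergott, and Peng (2025).

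A *run* at $\theta'$ holds the parameter at $\theta'$ for $2N$ steps and keeps the last $N$ outputs. Runs follow one another on the same trajectory.

**Algorithm 1** Quantile-Boosted Gradient Estimator

1. **Input:** parameter $\theta\in\Theta$, length $N$, exponent $\kappa$, and margin $r$.
2. Make a pilot run at $\theta$, and compute $\underline q_j$ and $\overline q_j$ for $0\le j\le m$.
3. For each $0\le j\le m$ and $1\le l\le2p$, make a run at $\theta+\Delta_{t_j}\sin\zeta_l$. Let $\bar g_{j,l}$ be the average of $g_j$ over its $M_j$ batches.
4. Put $G_j=\Delta_{t_j}^{-1}\sum_lc_l\,\bar g_{j,l}$.
5. **Output:** $\widehat G_N(\theta)$, the projection of $\sum_jG_j$ onto $[-p,p]$.

**Theorem 1** Let Assumptions 1 and 2 hold. Start Algorithm 1 at any fixed time, at a parameter $\theta\in\Theta$ that may depend on the past. It uses at most $CN\ln^2N$ steps, and

$$\mathbb E\,|\widehat G_N(\theta)-J'(\theta)|^2\le CN^{-\gamma}\ln^8N.$$

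In particular, a budget of $n$ steps gives an MSE of at most $Cn^{-\gamma}\ln^{10}n$.

*Proof.* There are $1+2p(m+1)\le Cp^2$ runs, which gives the cost. We may assume $p\ge\Lambda$, since otherwise $N$ is bounded and the claim is trivial. The final projection then cannot increase the error, and the squared error is at most $4p^2$.

*Step 1: reduction to stationary runs.* Given the past, the kept part of a run that starts in state $\xi$ has a law within $W(\xi)N^{-\kappa}$ of the stationary one. We couple the runs one after another and use $\mathbb EW(\xi_k)\le K$. Outside an event of probability $Cp^2N^{-\kappa}$, they agree with runs that are independent and stationary given $\theta$. The exceptional event adds at most $Cp^4N^{-\kappa}$ to the MSE, which is acceptable because $\gamma<1<\kappa$. From now on, $\theta$ is fixed and the runs are independent and stationary.

*Step 2: one slice, given the pilot.* For $j\ge1$, put $D_j=d_j+d_{j-1}$ and $H_j=\eta_j+2\eta_{j-1}$. Then $|g_j|\le D_j\le2$. Since $B=(B'+B'')/2$, the slice vanishes unless one of its three means is clipped. Thus $\mathbb P_\theta(g_j\ne0)\le H_j$.

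For $j=0$, replace $g_0$ by $g_0-J(\theta)$. This changes neither $R_{g_0}'$ nor $G_0$, because $\sum_lc_l=0$. The same two bounds then hold with $D_0=d_0$ and $H_0=1=4\alpha_0$.

By Lemma 1, the squared bias of $G_j$ as an estimator of $R_{g_j}'(\theta)$ is at most $Cp^4D_j^2t_j^{1-2\kappa}$. By Lemma 2, the second moment of $g_j$ at each perturbed parameter is at most $CD_j^2(H_j+t_j^{-\kappa})$. Lemma 3(a) and the size of the weights in (1) now give

$$\operatorname{Var}(G_j\mid\text{pilot})\le Cp^4\,\frac{t_j^2}N\,D_j^2\,(H_j+t_j^{-\kappa}).$$

By (4), we have $t_j^{-\kappa}\le C\alpha_j$ and $t_j^2\alpha_j/N\le Ct_j^{1-2\kappa}$. With $C_3=4+2^{2\kappa+4}$, the conditional MSE of $G_j$ is therefore at most

$$Cp^4\Big(t_j^{1-2\kappa}D_j^2+\frac{t_j^2}N(H_j-C_3\alpha_j)^+\Big).$$

*Step 3: averaging over the pilot.* For $j\ge1$ we have $C_3\alpha_j=4\alpha_j+8\alpha_{j-1}$, and for $j=0$ the positive part vanishes. Lemma 4 thus yields

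$$\mathbb E|G_j-R_{g_j}'(\theta)|^2\le Cp^6\Big(t_j^{-2\kappa}+\frac{t_j^{3-2\kappa}}{\tau^2}+\frac{t_j^3}{N^2}\Big).$$

Each of the three terms is monotone in $t_j$, so it suffices to check the two ends of the range.

- At $j=m$, each term is at most $C\tau^{1-2\kappa}=CN^{-(2\kappa-1)/(\kappa+1)}$. This bounds the increasing third term for all $j$.
- At $j=0$, the first term is at most $N^{-2\kappa/(2\kappa+1)}$. The second is $t_0^3/\tau^2$ times the first. This factor is bounded, because $3/(2\kappa+1)\le2/(\kappa+1)$ for $\kappa\ge1$.

Every slice therefore has MSE at most $Cp^6N^{-\gamma}$. By (5) and the Cauchy–Schwarz inequality, the sum of the $m+1$ slices has MSE at most $Cp^8N^{-\gamma}$. □

### 3.2 Stochastic Approximation

For the rate of optimization we use the following weak form of strong convexity.

**Assumption 3** There are $\mu>0$ and an interior point $\theta^*$ of $\Theta$ such that $(\theta-\theta^*)J'(\theta)\ge\mu(\theta-\theta^*)^2$ on $\Theta$.

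Fix a gain $0<\varepsilon\le1/\Lambda$ and a growth factor $\beta>1$. With $\Pi_\Theta$ the projection onto $\Theta$, consider

$$\theta_{i+1}=\Pi_\Theta\big(\theta_i-\varepsilon\,\widehat G_{N_i}(\theta_i)\big),\qquad N_i=\lceil N_0\beta^i\rceil.\tag{6}$$

**Theorem 2** Under Assumptions 1 and 2, almost surely every limit point of (6) is stationary, that is, a fixed point of $\theta\mapsto\Pi_\Theta(\theta-\varepsilon J'(\theta))$. If Assumption 3 also holds and $\beta\le1+\varepsilon\mu$, the iterate $\widehat\theta_n$ in force after $n\ge2$ steps of the system satisfies

$$\mathbb E|\widehat\theta_n-\theta^*|^2\le Cn^{-\gamma}\ln^{10}n.$$

Here $C$ may also depend on $\varepsilon$, $\beta$ and $N_0$.

*Proof.* Let $e_i=\widehat G_{N_i}(\theta_i)-J'(\theta_i)$ and $s_i=\theta_{i+1}-\theta_i$. By Theorem 1, $\sum_ie_i^2<\infty$ almost surely. The projection satisfies $\widehat G_{N_i}(\theta_i)s_i\le-s_i^2/\varepsilon$. Since $|J''|\le1/\varepsilon$,

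$$J(\theta_{i+1})-J(\theta_i)\le-\frac{s_i^2}{2\varepsilon}+|e_is_i|\le-\frac{s_i^2}{4\varepsilon}+\varepsilon e_i^2.$$

As $J$ is bounded, $s_i\to0$. The first claim follows from $e_i\to0$ and the continuity of $J'$.

Under Assumption 3, $J'(\theta^*)=0$, and $J'(\theta)/(\theta-\theta^*)$ lies in $[\mu,\Lambda]$. So the $L^2$ norms satisfy

$$\|\theta_{i+1}-\theta^*\|_2\le(1-\varepsilon\mu)\|\theta_i-\theta^*\|_2+CN_i^{-\gamma/2}\ln^4N_i.$$

Since $(1-\varepsilon\mu)\beta^{\gamma/2}<1$, iteration gives $\|\theta_i-\theta^*\|_2\le CN_i^{-\gamma/2}\ln^4N_i$. If $\widehat\theta_n=\theta_i$, then $cN_i\le n\le CN_i\ln^2N_i$, and the rate follows. □

### 3.3 Unknown Ergodicity Exponent

Algorithm 1 does not use $A$, $K$ or the input density. The selection rule of Lepskii (1991) also removes the need to know $\kappa$ exactly.

**Corollary 1** Fix $1<\kappa_-<\kappa_+$. There is a black-box estimator, depending only on $r$ and $\kappa_\pm$, that uses at most $CN\ln^4N$ steps and has MSE at most $CN^{-\gamma(\kappa)}\ln^{10}N$ whenever Assumptions 1 and 2 hold with some $\kappa\in[\kappa_-,\kappa_+]$. With this estimator, Theorem 2 holds with $\ln^{14}n$ in place of $\ln^{10}n$.

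*Proof.* Take a grid in $[\kappa_-,\kappa_+]$ that starts at $\kappa_-$ and has spacing $1/\ln N$. At each grid point $\kappa'$, repeat Algorithm 1 $2\lceil4\ln N\rceil+1$ times. Form the interval of radius $N^{-\gamma(\kappa')/2}\ln^5N$ about the median of the results. Starting from $[-\ln N,\ln N]$, intersect these intervals in increasing order of $\kappa'$. Stop before the intersection would become empty, and return its midpoint.

As in Step 1 above, we may treat all runs as independent and stationary outside an event of probability $CN^{-\kappa}\ln^4N\le C/N$. Assumption 2 holds for each grid point $\kappa'\le\kappa$. For such $\kappa'$ and large $N$, one repetition errs by more than the radius with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $1/N$.

Outside an event of probability $C\ln N/N$, all intervals with $\kappa'\le\kappa$ thus contain $J'(\theta)$, and the output lies in the last of them. That interval has $\kappa'\ge\kappa-1/\ln N$, so $N^{-\gamma(\kappa')}\le CN^{-\gamma(\kappa)}$. On the exceptional event the squared error is at most $4\ln^2N$. This proves the MSE bound, and the proof of Theorem 2 then applies with the new cost. □

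## 4 LOWER BOUNDS

### 4.1 A System with Rare Jobs

Fix $\kappa>1$, $K>0$, and an input family satisfying Assumption 1. We exclude degenerate families by requiring one well-posed problem without memory.

**Assumption 4** For some bounded function $v$, the mean $\bar v(\theta)=\int v\varphi_\theta$ satisfies Assumption 3 with some positive constant. At its minimizer $\theta^\circ$, the Fisher information of $\varphi_\theta$ is positive.

For a location family, take $v(x)=-\cos(bx-\phi)$ with small $b>0$ and a suitable phase $\phi$. Then $\bar v$ is a negative multiple of $\cos(b(\theta-\theta^\circ))$. For a scale family on $(0,\infty)$, replace $x$ by $\ln x$. We normalize $v$ so that $|v|\le1/8$.

Choose an integer $T$, an amplitude $0<a\le1/8$, and a sign $\sigma=\pm1$. Put

$$\lambda=c_0T^{-\kappa-1},\qquad c_0=\min\{1/4,\ 2^{-\kappa-2}K\}.$$

The system starts with no jobs. At each step $i$, a job arrives with probability $\lambda$, independently of everything else. It reads the next $T$ inputs and takes as its value the sign of

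$$S=\sum_{k=i+1}^{i+T}\partial_\theta\ell(\theta^\circ,X_k).$$

The job is then *active* during steps $i+T+1,\dots,i+2T$. Let $Z_k$ be the value of the oldest active job at step $k$, or zero if there is none. The output is drawn as

$$Y_k\sim\text{Bernoulli}(b_k+\sigma aZ_k),\qquad b_k=\tfrac12+v(X_k).$$

The state consists of $Y_k$ and, for each job of age less than $2T$, its age and the inputs it has read. Let $J_\sigma$ be the steady-state mean of this system.

**Lemma 5** Let Assumptions 1 and 4 hold. There is $\mu>0$ such that, for all large $T$ and all $a\in(0,1/8]$, both systems satisfy Assumptions 2 and 3. Moreover,

$$J_\sigma'(\theta^\circ)=\sigma\Gamma\quad\text{with}\quad\Gamma\ge caT^{1/2-\kappa},$$

and their minimizers are at least $2\Gamma/\Lambda$ apart.

*Proof.* Drive a copy started at $\xi$ and a stationary copy with the same inputs. They agree from step $2T+1$ on, and from step 1 on if neither starts with a job. A job is present with probability at most $2T\lambda$, both in stationarity and under any method. Assumption 2 therefore holds with

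$$W(\xi)=(2T)^\kappa\big(\mathbf 1\{\xi\text{ contains a job}\}+2T\lambda\big),$$

whose mean is at most $2^{\kappa+2}c_0\le K$.

Let $\Psi(\theta)=\mathbb E_\theta\operatorname{sign}(S)$ and $\rho=1-(1-\lambda)^T$, so that $T\lambda/2\le\rho\le T\lambda$. Then

$$J_\sigma=\tfrac12+\bar v+\sigma a\rho\,\Psi.\tag{7}$$

At $\theta^\circ$, the summands of $S$ have mean zero and variance in $(0,A]$. So $\Psi'(\theta^\circ)=\mathbb E_{\theta^\circ}|S|\ge c\sqrt T$ by the central limit theorem. This gives the bound on $\Gamma$.

By (3) and Cauchy's estimates on discs of radius $r/\sqrt T$, we have $|\Psi^{(i)}|\le CT^{i/2}$ on $\Theta$ for $i\le2$. The last term of (7) thus has $C^2$ norm at most $CT^{1-\kappa}$, which tends to zero.

Near $\theta^\circ$, $\bar v''$ is bounded below by a positive constant. Elsewhere, $\bar v'$ is bounded away from zero and has the sign of $\theta-\theta^\circ$. Both properties pass to $J_\sigma$ for large $T$, which gives Assumption 3 with a fixed $\mu$. Since $|J_\sigma''|\le\Lambda$, the two minimizers lie on opposite sides of $\theta^\circ$, each at distance at least $\Gamma/\Lambda$. □

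We use the standard two-point bound (Tsybakov 2009). If two targets are $2\delta$ apart and the two laws of the data are within $1/2$ in total variation, then every estimator has MSE at least $\delta^2/4$ under one of them.

### 4.2 Arbitrary Methods in the Partial Model

**Theorem 3** Let the input family satisfy Assumptions 1 and 4, and fix $\kappa>1$ and $K>0$. There are $\mu,c>0$ such that, for all large $n$, every partial-model method that uses $n$ steps has MSE at least $cn^{-\gamma}$ on some system satisfying Assumptions 2 and 3. This holds both for estimating $J'(\theta^\circ)$ and for estimating $\theta^*$.

*Proof.* Let $\mathbb Q_\sigma$ be the law of $(U,X_{1:n},Y_{1:n})$, and let $\mathbb Q_0$ be its law when $a=0$. If $\|\mathbb Q_\sigma-\mathbb Q_0\|\le1/4$ for both signs, then Lemma 5 and the two-point bound give an MSE of at least $ca^2T^{1-2\kappa}$ for either target. We make two choices of $(T,a)$.

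*Jobs that never arrive.* Take $T=\lceil n^{1/(\kappa+1)}\rceil$ and $a=1/8$. Some job arrives within $n$ steps with probability at most $n\lambda\le1/4$, and otherwise the systems behave identically. This gives the lower bound $cn^{-(2\kappa-1)/(\kappa+1)}$.

*Jobs hidden in the noise.* Take $T=\lceil n^{1/(2\kappa+1)}\rceil$ and $a=1/(8\sqrt T)$. Given the arrival sequence $\omega$, the variable $Z_k$ is a function of earlier inputs. The likelihood ratio with respect to $\mathbb Q_0$ is then

$$L_\omega=\prod_{k=1}^n\Big(1+\sigma aZ_k\,\frac{Y_k-b_k}{b_k(1-b_k)}\Big),$$

because the choices of the method and the input densities cancel.

Let $I_k$ indicate that some job is active at step $k$, and let primes refer to an independent copy $\omega'$. Condition on the past and on $X_k$. Under $\mathbb Q_0$, the product of the $k$-th factors of $L_\omega$ and $L_{\omega'}$ has mean

$$1+\frac{a^2Z_kZ_k'}{b_k(1-b_k)}\le1+5a^2I_kI_k'.$$

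The right side depends only on $(\omega,\omega')$. Conditioning backward from $k=n$ gives

$$1+\chi^2(\mathbb Q_\sigma,\mathbb Q_0)=\mathbb E_{\omega,\omega'}\int L_\omega L_{\omega'}\,d\mathbb Q_0\le\mathbb E\exp\Big(5a^2\sum_{k=1}^nI_kI_k'\Big).$$

Each $I_k$ depends on the arrivals at steps $k-2T,\dots,k-T-1$. Within a residue class modulo $T$, the products $I_kI_k'$ are therefore independent, with means at most $(T\lambda)^2$. Hölder's inequality over the $T$ classes bounds the last expectation by

$$\big(1+(T\lambda)^2(e^{5/64}-1)\big)^{n/T}\le\exp(nT\lambda^2/10)\le e^{1/10}.$$

Thus $\|\mathbb Q_\sigma-\mathbb Q_0\|\le\frac12\sqrt{\chi^2}\le1/4$. This gives the lower bound $cT^{-2\kappa}\ge cn^{-2\kappa/(2\kappa+1)}$. The larger of the two bounds is of order $n^{-\gamma}$. □

### 4.3 Additive Estimators and Independent Samples

Call a partial-model gradient estimator *additive* if its parameters $\vartheta_k$ do not depend on the outputs and it has the form

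$$G=\sum_{k=1}^nf_k(Y_k;\,U,X_{1:n})$$

for arbitrary functions $f_k$. This class contains FD estimators of every order, random perturbation estimators, and SF estimators with any window or discount, with or without a sample-mean baseline. It also contains the estimators in (12) and (13) of Jiang, Heidergott, and Peng (2025) when the trackers are held fixed. Algorithm 1 lies outside the class because it clips batch means.

**Theorem 4** Under the hypotheses of Theorem 3, there are $\mu,c>0$ such that, for all large $n$, each of the following has MSE at least $cn^{-\gamma_0}$ on some system satisfying Assumptions 2 and 3:

(a) every additive estimator of $J'(\theta^\circ)$ that uses $n$ steps;

(b) every estimator of $J'(\theta^\circ)$ or $\theta^*$ that sees only $n$ fresh draws from the steady-state output distribution, at adaptively chosen parameters in $\Theta^+$.

*Proof.* Take $T=\lceil n^{1/(2\kappa)}\rceil$ and $a=1/8$. Then $\Gamma^2\ge cn^{-\gamma_0}$ and $aT\lambda\le1/(8\sqrt n)$.

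(a) The outputs are binary, so $G=w_0+\sum_kw_kY_k$, with weights determined by $\mathcal X=(U,X_{1:n})$. Put $|w|^2=\sum_{k\ge1}w_k^2$. The law of $\mathcal X$ does not depend on $\sigma$, and $\mathcal X$ is independent of the arrivals. Hence $\mathbb E[G\mid\mathcal X]=\nu_0+\sigma\nu_1$, where $\nu_0$ and $\nu_1$ do not depend on $\sigma$, and

$$|\nu_1|\le aT\lambda\sum_{k\ge1}|w_k|\le|w|/8.$$

Given $\mathcal X$ and the arrivals, the outputs are independent with means in $[1/4,3/4]$. Thus $\operatorname{Var}(G\mid\mathcal X)\ge3|w|^2/16\ge\nu_1^2$. Averaged over the two signs, the conditional MSE is at least $(\nu_1-\Gamma)^2+\nu_1^2\ge\Gamma^2/2$.

(b) A draw at $\vartheta$ is Bernoulli with mean $J_\sigma(\vartheta)$. By (7), this mean differs from $\frac12+\bar v(\vartheta)$ by at most $1/(8\sqrt n)$. Conditioning backward as before gives $1+\chi^2\le(1+5/(64n))^n\le e^{1/10}$. The two-point bound and Lemma 5 complete the proof. □

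The exponent $\gamma_0$ is sharp in both parts. Apply (1), with $t=\lceil N^{1/(2\kappa)}\rceil$, to plain averages of $N$ outputs. Each average has MSE at most $C/N$, whether it comes from a run or from independent draws. By Lemma 1, the gradient MSE is at most $Cp^4(t^{1-2\kappa}+t/N)\le Cp^4N^{-\gamma_0}$. The proof of Theorem 2 carries this exponent over to optimization. This completes Table 1.

## 5 CONCLUSIONS

For polynomially ergodic systems with bounded outputs and a nondegenerate analytic input family, the minimax exponent of steady-state gradient estimation is $\gamma$. Under a strong convexity condition, the same is true of optimization. A black-box method attains this exponent by using quantiles of batch means, and observing the score does not improve it. No additive gradient estimator attains it.

These are worst-case, asymptotic results for a scalar parameter. The logarithmic factors have not been optimized, and we make no claim about small budgets. The gain in the exponent tends to zero as $\kappa\to\infty$, so it belongs to slowly mixing systems. Our method uses sample quantiles and updates in stages. Whether a single time-scale recursion with quantile trackers can attain $\gamma$ remains open.
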